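# HAUSDORFF APPROXIMATION OF NONDOMINATED SETS IN TWO-STAGE STOCHASTIC MULTI-OBJECTIVE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta and Hunter analyze two-stage stochastic multi-objective linear programs (TSSMOLPs) through convex sets having the same nondominated points. We determine how many scenarios are needed to approximate the nondominated sets themselves in Hausdorff distance. Consider $p$ objectives, a first-stage polytope of dimension $q$ with $p+q\ge3$, and $q_2$ recourse variables. Assume that the recourse sets are nonempty and bounded and that their images lie in the unit ball.

From $n$ independent samples, the expected second-stage nondominated sets can be estimated, uniformly over first-stage decisions, with error $O(\sqrt{(p+q)q_2/n})$. When $q_2\ge60(p+q)$, no estimator does better in the worst case, even if only the right-hand side is random. With $n$ optimally selected and weighted scenarios and fixed dimensions, the worst-case error has order $n^{-1/2-1/(2\kappa)}$, where $\kappa=\max\{p-2,q\}$, up to a logarithmic factor when $q=p-2$.

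For the global Pareto set, arbitrarily accurate finitely supported distributions always exist when $p=2$. For $p\ge3$ we give a program for which none exists.

**Key words:** stochastic programming; multi-objective optimization; sample complexity; scenario reduction; discrepancy

## 1 Introduction

A two-stage stochastic program is usually solved after its distribution has been replaced by finitely many scenarios, either sampled or deliberately selected. For one objective, the cost of this replacement is well understood. In particular, when the recourse function is Lipschitz, the standard sample size bounds involve the number of first-stage variables but not the number of recourse variables [Shapiro et al., 2009, Section 5.3].

Gupta and Hunter [2024] formulate the TSSMOLP on a general probability space, partly to avoid discretization error. Their decision-maker is shown the global Pareto set and the expected nondominated sets of individual first-stage decisions. Their main theorems replace these sets by convex sets with the same nondominated points.

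In this article, we ask how far that equivalence extends from exact statements to approximate ones. Two convex sets can be close while their nondominated sets are far apart. We quantify this loss with matching upper and lower bounds.

### 1.1 Motivating example

A buyer awards a share $x\in[0,1]$ of a contract to supplier B and the rest to supplier A. After a price index $\xi\in[0,1]$ is revealed, each supplier offers three tranches.

| Supplier | Unit prices | Capacities |
|---|---|---|
| A | $\xi,\quad 1+\xi/2,\quad (3+\xi)/2$ | $2(1-x),\quad 2(1-x),\quad 2(1-x)$ |
| B | $\xi/2,\quad (1+\xi)/2,\quad 1+\xi$ | $x,\quad x,\quad 4x$ |

The buyer then purchases any amount of each tranche up to its capacity. The three objectives are to maximize the quantity bought, minimize expenditure, and minimize emissions, which equal $x$.

If $\xi$ is uniform, the suppliers have the same expected supply curve, and $x=0$ is the only efficient decision. Under *every other* distribution on $[0,1]$, *every* decision is efficient (Theorem 6.3). Thus no choice of finitely many scenarios and probabilities gives even an approximately correct solution.

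### 1.2 Related literature

Dowson et al. [2022] and Hamel and Löhne [2024] treat finitely many scenarios. The instability of Pareto sets under perturbation is classical [Tanino and Sawaragi, 1980, Vogel, 1992]. Bonnel and Collonge [2014] prove Hausdorff convergence of sampled weakly efficient sets for strictly convex objectives.

The faces of an expected convex set are subdifferentials of its support function, so uniform laws for subdifferentials are the closest work on sampling. Ruan [2024] obtains rates under Vapnik–Chervonenkis (VC) conditions. Tian and Royset [2025] use infinitely many random bits to show that such laws can fail for convex functions of two variables, and Tian and Royset [2026] give positive results. Our sampling upper bound is a routine VC argument in this line. Our lower bound concerns linear programs of prescribed size and holds for all estimators.

On selected scenarios, the closest work concerns zonoids. The expectation of a random segment in $\mathbb R^p$ can be approximated by $n$ segments with optimal error of order $n^{-1/2-3/(2(p-1))}$ [Bourgain et al., 1989, Matoušek, 1996, Siegel, 2023]. This does not control the nondominated set. We borrow the iterated halving of Matoušek [1996] and Siegel [2023], methods from halfspace discrepancy [Alexander, 1990, Matoušek, 1995], and the multi-level decompositions used in range searching [Matoušek, 1993].

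### 1.3 Contribution and overview of main results

We work under Assumptions 1 and 2 of Section 2. Let $q$ be the dimension of the first-stage feasible set and let $\kappa=\max\{p-2,q\}$. The first two results assume $\kappa\ge1$ and measure the largest Hausdorff error in the expected nondominated set over all first-stage decisions.

1. **Sampled scenarios** (Theorems 4.1 and 4.4). The expected error is $O(\sqrt{(p+q)q_2/n})$ with an absolute constant. For $q_2\ge60(p+q)$, the minimax error has order $\min\{1,\sqrt{(p+q)q_2/n}\}$, already when only the right-hand side is random. Hence the number of recourse variables multiplies the sample size. This occurs for two objectives and one first-stage variable, and for three objectives and a fixed decision.

2. **Selected scenarios** (Theorems 5.3 and 5.5). For fixed dimensions, the worst-case error has order $n^{-1/2-1/(2\kappa)}$. The bounds match up to constants when $q\ne p-2$, and up to $(\log n)^{3/2}$ otherwise. Decisions and weights together have $q+p-1$ degrees of freedom, yet the exponent depends only on $\max\{p-2,q\}$.

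3. **The global Pareto set** (Theorems 6.2 and 6.3). Arbitrarily accurate finitely supported distributions exist for all programs if and only if $p=2$.

To our knowledge, the lower bounds and the selection rate are new. The lower bounds in items 1 and 2 are worst-case statements whose instances depend on $n$. Section 3 develops the geometry, and Sections 4–6 prove the three results. Appendix A states the published theorems we use.

### 1.4 Notation and terminology

For $\mathcal S\subset\mathbb R^p$, $\mathcal S_{\rm N}$ is its set of nondominated points under minimization. Vector inequalities $\geqq$ and $>$ are componentwise. Norms are Euclidean unless marked otherwise, and $\mathbb H$ is the Hausdorff distance. For nonempty compact convex $\mathcal K$, let
$$\rho_{\mathcal K}(\lambda):=\min_{z\in\mathcal K}\lambda^\intercal z,\qquad \mathcal K[\lambda]:=\operatorname*{argmin}_{z\in\mathcal K}\lambda^\intercal z,\qquad \mathcal K[\Lambda]:=\bigcup_{\lambda\in\Lambda}\mathcal K[\lambda].$$
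Recall that $\mathbb H(\mathcal K,\mathcal K')=\max_{\|w\|=1}|\rho_{\mathcal K}(w)-\rho_{\mathcal K'}(w)|$. The *nadir value* $\operatorname{nad}\mathcal K:=\sup\{z_p:z\in\mathcal K_{\rm N}\}$ satisfies
$$|\operatorname{nad}\mathcal K-\operatorname{nad}\mathcal K'|\le\mathbb H(\mathcal K_{\rm N},\mathcal K'_{\rm N}).\tag{1}$$

Given finitely many hyperplanes, a point is *generic* if it lies on none of them, and a *cell* is a connected component of the generic points. We write $\mathbb 1[\cdot]$ for an indicator, $\mathbf 1$ for the all-ones vector, and $\oplus$ for addition modulo 2. Positive constants $c,C$ may change from line to line.

## 2 Problem formulation

A *model* consists of a first-stage set $\mathcal X=\{x:\mathsf Ax=b,\ x\geqq0\}$ of dimension $q$, a cost matrix $\mathsf C$ with $p\ge2$ rows, a Borel set $\Xi$ of scenarios, and Borel maps $\mathsf D,\mathsf W,\mathsf T,h$ on $\Xi$. These define
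$$\mathcal Y(x,u):=\{y\in\mathbb R^{q_2}:\mathsf W(u)y=h(u)-\mathsf T(u)x,\ y\geqq0\},\qquad\mathcal V(x,u):=\mathsf D(u)\mathcal Y(x,u).$$
We write examples with inequalities and count their slack variables in $q_2$. The following assumptions hold throughout.

**Assumption 1.** *The set $\mathcal X$ and all sets $\mathcal Y(x,u)$, $(x,u)\in\mathcal X\times\Xi$, are nonempty and bounded.*

**Assumption 2.** *Every $\mathcal V(x,u)$ lies in the unit ball.*

Given a distribution $\mu$ on $\Xi$, the TSSMOLP minimizes $\mathcal Z^\mu(x):=\mathsf Cx+\mathrm E_\mu[\mathcal V_{\rm N}(x,\xi)]$ over $\mathcal X$, where $\mathrm E_\mu$ is the selection expectation. Its global Pareto set $\mathcal Z^\mu_{\rm P}$ is the nondominated set of $\bigcup_x\mathcal Z^\mu(x)$. A decision $x$ is *efficient* if $\mathcal Z^\mu(x)$ meets $\mathcal Z_{\rm P}^\mu$.

Let $\mathcal K^\mu(x):=\mathrm E_\mu[\mathcal V(x,\xi)]$ and $\phi^\mu(\mathcal X):=\bigcup_x(\mathsf Cx+\mathcal K^\mu(x))$. Our assumptions imply those of Gupta and Hunter [2024]. By their Lemma 5.1, Theorem 5.2, and Proposition 5.3, both sets are compact and convex, and
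$$\mathcal Z^\mu_{\rm N}(x):=\mathcal Z^\mu(x)_{\rm N}=\mathsf Cx+\mathcal K^\mu(x)_{\rm N},\qquad\mathcal Z^\mu_{\rm P}=\phi^\mu(\mathcal X)_{\rm N}.$$
The error made by using $\nu$ in place of $\mu$ is
$$\operatorname{err}(\mu,\nu):=\sup_{x\in\mathcal X}\mathbb H\big(\mathcal Z^\mu_{\rm N}(x),\mathcal Z^\nu_{\rm N}(x)\big).$$
It does not depend on $\mathsf C$, so we take $\mathsf C=0$ in Sections 4 and 5. A single fixed decision is the case $q=0$.

*Remark 2.1.* For fixed $x$, the convex set $\mathcal K^\mu(x)$ can be estimated from $n$ samples with expected error $O(\sqrt{p/n})$, whatever $q_2$ is. This is the entropy bound for the class $\{\rho_{\mathcal V(x,\cdot)}(w):\|w\|=1\}$, which is 1-Lipschitz in $w$. The factor $q_2$ in Section 4 therefore arises only on passing to nondominated points.

## 3 Properties of faces and nondominated sets

We have $\rho_{\mathcal K^\mu(x)}=\mathrm E_\mu[\rho_{\mathcal V(x,\xi)}]$. Since $\rho_{\mathcal K[\lambda]}(w)$ is the derivative of $\rho_{\mathcal K}$ at $\lambda$ in direction $w$, dominated convergence gives
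$$\rho_{\mathcal K^\mu(x)[\lambda]}(w)=\mathrm E_\mu\big[\rho_{\mathcal V(x,\xi)[\lambda]}(w)\big].\tag{2}$$

First, we record that decisions and weights act on a scenario through two separate arrangements. Put $k:=q_22^{q_2}$.

**Lemma 3.1.** *For each $u\in\Xi$ there are a family $\mathcal H(u)$ of hyperplanes through the origin of $\mathbb R^p$ and a family $\mathcal G(u)$ of hyperplanes in $\operatorname{aff}\mathcal X$, each of size at most $k$, such that the following hold.*

1. *For each $x$, the face $\mathcal V(x,u)[\lambda]$ depends only on the sign pattern of $\lambda$ with respect to $\mathcal H(u)$. For generic $\lambda$ it is a single point $v(x,u,\lambda)$.*
2. *For every $\lambda$, the function $x\mapsto\rho_{\mathcal V(x,u)}(\lambda)$ is continuous on $\mathcal X$ and affine on the intersection of $\mathcal X$ with each cell of $\mathcal G(u)$. For generic $\lambda$, so is $v(\cdot,u,\lambda)$.*

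*Proof.* Each edge of $\mathcal Y(x,u)$ is parallel to a nonzero vector of minimal support in $\ker\mathsf W(u)$. Up to scaling, there are at most $2^{q_2}$ such vectors. Their nonzero images under $\mathsf D(u)$ include all edge directions of $\mathcal V(x,u)$, for every $x$. Let $\mathcal H(u)$ consist of the hyperplanes orthogonal to these images. A vertex is optimal exactly when no incident edge improves the objective, which proves Part 1.

For each set $B$ of columns forming a basis of the column space of $\mathsf W(u)$, the basic solution $y_B(x)$ is affine in $x$. Let $\mathcal G(u)$ consist of the zero sets of the nonconstant components of these maps. Dual feasibility does not involve $x$, so a basis that is optimal at one point of a cell is optimal on its closure. The closures of the cells meeting $\mathcal X$ cover $\mathcal X$, which proves the claim about $\rho$. Finally, $v(x,u,\lambda)$ is a fixed linear function of the values of $\rho_{\mathcal V(x,u)}$ at $p$ linearly independent weights in the cell of $\lambda$. □

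Next, we show that the faces of two close convex sets need only be compared at the *boundary* of the weight set. This removes one dimension in Section 5. Let $\mathcal A:=\{\lambda\in\mathbb R^p:\mathbf 1^\intercal\lambda=1\}$.

**Lemma 3.2.** *Let $\Lambda\subset\mathcal A$ be compact and convex with nonempty interior in $\mathcal A$, and let $\operatorname{bd}\Lambda$ be its boundary in $\mathcal A$. For nonempty compact convex $\mathcal K,\mathcal K'\subset\mathbb R^p$,*
$$\mathbb H(\mathcal K[\Lambda],\mathcal K'[\Lambda])\le\sqrt p\,\max_{\lambda\in\Lambda}|\rho_{\mathcal K}(\lambda)-\rho_{\mathcal K'}(\lambda)|+\sup_{\lambda\in\operatorname{bd}\Lambda}\mathbb H(\mathcal K[\lambda],\mathcal K'[\lambda]).$$

*Proof.* Fix $z\in\mathcal K[\Lambda]$. For $t\in[0,1]$, put $\mathcal K_t=(1-t)\mathcal K+t\mathcal K'$ and define the concave function $f_t(\lambda)=\rho_{\mathcal K_t}(\lambda)-\lambda^\intercal z$ on $\mathcal A$. The set of $t$ for which $f_t$ has a global maximizer in $\Lambda$ is closed. It contains $0$, because $f_0\le0$ and $\max_\Lambda f_0=0$. Let $t$ be its largest element.

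If $t<1$, some global maximizer of $f_t$ lies in $\operatorname{bd}\Lambda$. Otherwise $\max_\Lambda f_t>\max_{\operatorname{bd}\Lambda}f_t$. This inequality would persist for slightly larger $t$ and give an interior, hence global, maximizer, contradicting the choice of $t$.

Thus there is a global maximizer $\lambda\in\Lambda$ with $t=1$ or $\lambda\in\operatorname{bd}\Lambda$. The superdifferential of $\rho_{\mathcal K_t}$ at $\lambda$ is $\mathcal K_t[\lambda]$, so optimality gives $r\in\mathbb R$ with $z+r\mathbf 1\in\mathcal K_t[\lambda]$. Taking the inner product with $\lambda$ yields $r=\max_\Lambda f_t$. Hence $|r|\le\max_\Lambda|\rho_{\mathcal K}-\rho_{\mathcal K'}|$.

If $t=1$, then $z+r\mathbf 1\in\mathcal K'[\lambda]$. Otherwise $\lambda\in\operatorname{bd}\Lambda$, and $z+r\mathbf 1\in(1-t)\mathcal K[\lambda]+t\mathcal K'[\lambda]$ lies within $\mathbb H(\mathcal K[\lambda],\mathcal K'[\lambda])$ of $\mathcal K'[\lambda]$. Exchanging $\mathcal K$ and $\mathcal K'$ completes the proof. □

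Our lower bounds use only the nadir value. The next lemma is a polyhedral form of an observation of Ehrgott and Tenfelde-Podehl [2003]. Let $\pi$ delete the last coordinate.

**Lemma 3.3.** *For a polytope $\mathcal K$,*
$$\operatorname{nad}\mathcal K=\max_y\ \min\{z_p:z\in\mathcal K,\ \pi z=y\},$$
*where $y$ ranges over the nondominated vertices of $\pi\mathcal K$.*

*Proof.* Let $M$ be the right side. The lowest point of $\mathcal K$ above a nondominated vertex of $\pi\mathcal K$ is nondominated, so $\operatorname{nad}\mathcal K\ge M$.

For any $z\in\mathcal K$, Fact A.1 gives a convex combination of nondominated vertices of $\pi\mathcal K$ that is $\leqq\pi z$. The same combination of their lowest points has last coordinate at most $M$. It dominates $z$ if $z_p>M$. □

## 4 Sampled scenarios

Let $\mu_n$ be the empirical distribution of $n$ independent samples from $\mu$. Expectations of suprema are outer expectations where necessary.

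### 4.1 Upper bound

**Theorem 4.1.** *Under Assumptions 1 and 2, $\mathrm E[\operatorname{err}(\mu,\mu_n)]\le C\sqrt{(p+q)q_2/n}$ for an absolute constant $C$.*

*Proof.* Let $f_{x,\lambda,w}(u)=\rho_{\mathcal V(x,u)[\lambda]}(w)$ for $x\in\mathcal X$, $\lambda>0$, and $\|w\|=1$. By Fact A.1 and (2),
$$\operatorname{err}(\mu,\mu_n)\le\sup_{x,\lambda,w}\big|\mathrm E_\mu f_{x,\lambda,w}-\mathrm E_{\mu_n}f_{x,\lambda,w}\big|.$$

The value $f_{x,\lambda,w}(u)$ is the least $w^\intercal\mathsf D(u)y_B(x)$ among the feasible bases minimizing $\lambda^\intercal\mathsf D(u)y_B(x)$. It is jointly Borel and bounded by 1. For fixed $(u,t)$, whether $f_{x,\lambda,w}(u)>t$ is decided by the signs of at most $3\cdot4^{q_2}$ polynomials of degree at most two in $r=q+2p$ variables.

If the subgraphs shatter $N\ge r$ pairs $(u,t)$, then Fact A.2 gives $2^N\le(48e\,4^{q_2}N/r)^r$. Thus $N\le Crq_2$, and Fact A.3 applies. □

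### 4.2 Lower bound

We require two small linear systems. The first lets a single weight or first-stage variable select any of $2^d$ bit strings. For $0<\eta<1/2$, the Klee–Minty cube $\mathcal T\subset[0,1]^d$ is given by
$$\eta t_{i-1}\le t_i\le1-\eta t_{i-1},\qquad i=1,\dots,d,\qquad t_0:=0.$$
For $\sigma\in\{0,1\}^d$, its vertex $t^\sigma$ makes the $i$th lower bound tight if $\sigma_i=0$ and the $i$th upper bound tight otherwise. Define the linear function
$$g(t):=\sum_{i=1}^d\eta^{2(d-i)}(t_i-\eta t_{i-1}).$$
Gärtner et al. [2013] show that a planar projection of $\mathcal T$ retains all of its vertices. We prove the version we need and claim no novelty for it.

**Lemma 4.2.** *We have $|t^\sigma_i-\sigma_i|\le\eta$. The numbers $t^\sigma_d$ are distinct and include $0$ and $1$. On $\mathcal T$ we have $t_d^2\le g(t)\le1$, and $g(t)=t_d^2$ exactly at the vertices.*

*Proof.* The first claim is immediate. Since $\eta<1/2$, the value $t_d^\sigma$ determines $\sigma_d$, then $t^\sigma_{d-1}$, and so on. The strings $(0,\dots,0)$ and $(0,\dots,0,1)$ give the values $0$ and $1$. The remaining claims follow from linearity of $g$ and the telescoping identity
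$$g(t)-t_d^2=\sum_{i=1}^d\eta^{2(d-i)}(t_i-\eta t_{i-1})(1-\eta t_{i-1}-t_i).\qquad\square$$

The second system computes a parity specified by its right-hand side. For $a=(a_0,\dots,a_d)\in\{0,1\}^{d+1}$, let $P(a,\sigma):=a_0\oplus a_1\sigma_1\oplus\dots\oplus a_d\sigma_d$. Impose $s_0=a_0$ and, for $i=1,\dots,d$, the constraints $0\le s_i\le1$ and
$$|s_i-(\beta_1\oplus\beta_2\beta_3)|\le|s_{i-1}-\beta_1|+|a_i-\beta_2|+|t_i-\beta_3|\quad\text{for all }\beta\in\{0,1\}^3.\tag{3}$$
Each absolute value is affine on $[0,1]$. Hence these constraints are linear in $(s,t)$, and $a$ enters only their right-hand sides.

**Lemma 4.3.** *The system is feasible for every $t\in[0,1]^d$. If $t=t^\sigma$, every solution satisfies $|s_d-P(a,\sigma)|\le d\eta$.*

*Proof.* For binary $t$, take $s_i$ to be the partial parities. Then both sides of (3) vanish for one $\beta$, and the right side is at least 1 for the others. Convexity gives feasibility for all $t$.

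For $t=t^\sigma$, apply (3) with $\beta_1$ the $(i-1)$st partial parity of $(a,\sigma)$, $\beta_2=a_i$, and $\beta_3=\sigma_i$. The error grows by at most $\eta$ at each step. □

**Theorem 4.4.** *Let $p\ge2$, $q\ge0$, $p+q\ge3$, $q_2\ge60(p+q)$, and $n\ge1$. There is a model with these dimensions that satisfies Assumptions 1 and 2, has $\mathcal X=[0,1]^q$ and finite $\Xi$, and in which only $h$ is random, with the following property. Every estimator $\widehat{\mathcal Z}(\cdot)$ based on $n$ independent samples satisfies*
$$\sup_\mu\mathrm E\Big[\sup_{x\in\mathcal X}\mathbb H\big(\widehat{\mathcal Z}(x),\mathcal Z^\mu_{\rm N}(x)\big)\Big]\ge c\min\Big\{1,\sqrt{(p+q)q_2/n}\Big\},$$
*where $c>0$ is absolute.*

*Proof.* Set
$$d=\lfloor q_2/16\rfloor,\qquad\gamma=\min\{\tfrac12,\tfrac14\sqrt{\kappa d/n}\},\qquad\eta=\gamma/(4d).$$
Then $d\ge\max\{11,\kappa\}$ and $\kappa\ge(p+q)/4$. A scenario is a pair $(J,a)\in\{1,\dots,\kappa\}\times\{0,1\}^{d+1}$. For tuples $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^\kappa)$ of strings in $\{0,1\}^d$, define
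$$\Phi(\mu):=\max_{\boldsymbol\sigma}\mathrm E_\mu[P(a,\sigma^J)].$$
We construct a second stage containing $t\in\mathcal T$ and the parity system such that, for every $\mu$,
$$\Big|\sup_{x\in\mathcal X}\operatorname{nad}\mathcal K^\mu(x)-\Phi(\mu)\Big|\le d\eta.\tag{4}$$

*Case $\kappa=p-2$.* Add variables $0\le z_j\le\mathbb 1[j=J]$ with $\sum_{j=1}^\kappa z_j=1-t_d$. Use the objectives $(z_1,\dots,z_\kappa,\ g(t)+t_d,\ s_d)$. The decision $x$ does not appear.

Under a weight $(\theta_1,\dots,\theta_\kappa,1)>0$ on the first $p-1$ objectives, scenario $(J,a)$ minimizes $g(t)+(1-\theta_J)t_d$. Each nondominated vertex of $\pi\mathcal K^\mu$ is the unique minimizer of such a weight. To attain it, every scenario of positive probability must use a vertex of the polygon $\{(t_d,g(t)):t\in\mathcal T\}$, and that vertex depends only on $J$. By Lemma 4.2, this forces $t=t^{\sigma^J}$ for some tuple $\boldsymbol\sigma$.

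Every tuple occurs. Indeed, for $\theta_j=1+2t_d^{\sigma^j}$, the inequality $g(t)\ge t_d^2$ shows that $t^{\sigma^j}$ is the unique minimizer. Lemmas 3.3 and 4.3 now give (4).

*Case $\kappa=q$.* Add the constraints $|t_d-x_j|\le\mathbb 1[j\ne J]$ for $j=1,\dots,q$, which amount to $t_d=x_J$. Use the objectives $(g(t),0,\dots,0,s_d)$. By Lemma 3.3, $\operatorname{nad}\mathcal K^\mu(x)$ is the expectation of the least $s_d$ among feasible points minimizing $g$.

If $x_j=t_d^{\sigma^j}$ for all $j$, minimizing $g$ forces $t=t^{\sigma^J}$. Hence the supremum in (4) is at least $\Phi(\mu)-d\eta$.

In general, $x_j$ lies between two consecutive values $t_d^\sigma$ and $t_d^{\sigma'}$. The polygon above is inscribed in a parabola, so the corresponding convex combination of $t^\sigma$ and $t^{\sigma'}$ minimizes $g$. Its coefficients do not depend on $a$. Taking the same combination of solutions of (3), separately for each $j$, gives $\operatorname{nad}\mathcal K^\mu(x)\le\Phi(\mu)+d\eta$. This proves (4).

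In both cases the second stage is feasible and bounded. It has $13d+1+2\kappa\le q_2$ variables including slacks, and we pad it with variables fixed at zero. Its images have norm at most 3. Dividing the objectives by 3 at the end secures Assumption 2 and changes only $c$.

*The testing problem.* We use noisy parities and the second moment method for mixtures [Tsybakov, 2009, Chapter 2]. Let $\mu_0$ be uniform on $\Xi$, and put $\psi_{\boldsymbol\sigma}=2P(a,\sigma^J)-1$. Let $\mu_{\boldsymbol\sigma}$ have density $1+2\gamma\psi_{\boldsymbol\sigma}$ with respect to $\mu_0$. Then $\Phi(\mu_0)=1/2$ and $\Phi(\mu_{\boldsymbol\sigma})\ge1/2+\gamma$. By (4), the largest nadir value under $\mu_{\boldsymbol\sigma}$ exceeds that under $\mu_0$ by at least $\gamma/2$.

Let $Q$ be the average of $\mu_{\boldsymbol\sigma}^{\otimes n}$ over all tuples. Orthogonality of parities gives $\mathrm E_{\mu_0}[\psi_{\boldsymbol\sigma}\psi_{\boldsymbol\sigma'}]=R/\kappa$, where $R$ counts the indices $j$ with $\sigma^j=\sigma'^j$. For independent uniform tuples, $R$ is binomial with parameters $\kappa$ and $2^{-d}$. Therefore
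$$1+\chi^2(Q,\mu_0^{\otimes n})=\mathrm E\big[(1+4\gamma^2R/\kappa)^n\big]\le\mathrm E\big[e^{dR/4}\big]\le\exp\big(\kappa2^{-d}e^{d/4}\big)\le2.$$

By the Cauchy–Schwarz inequality, the total variation distance between $Q$ and $\mu_0^{\otimes n}$ is at most $1/2$. Any estimator of the largest nadir value thus errs by at least $\gamma/4$ with probability at least $1/4$, under $\mu_0$ or some $\mu_{\boldsymbol\sigma}$. Apply this to $\sup_x\sup\{z_p:z\in\widehat{\mathcal Z}(x)\}$, whose error is at most the Hausdorff error. Since $\kappa d\ge(p+q)q_2/128$, the theorem follows. □

## 5 Selected scenarios

Now $\mu$ is known, and we may choose $n$ scenarios and their probabilities.

### 5.1 Upper bound

We require a partial coloring lemma with two scale indices, one for weights and one for decisions.

**Lemma 5.1.** *Let $\kappa_1,\kappa_2\ge0$ with $\kappa=\max\{\kappa_1,\kappa_2\}\ge1$, and let $A\ge1$. There are $s_0$ and $C$, depending only on these numbers, with the following property. Let $s\ge s_0$ and $\beta\in\mathbb R^s$. For integers $j\ge0$ and $0\le l\le A\log s$, let $\mathcal W_{jl}\subset\mathbb R^s$ satisfy*
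$$|\mathcal W_{jl}|\le A2^{\kappa_1j+\kappa_2l},\qquad\|w\|\le A\sqrt s\,2^{-(j+l)/2}\quad(w\in\mathcal W_{jl}).$$
*Then some $\chi\in[-1,1]^s$ has at least $s/2$ entries equal to $\pm1$, is orthogonal to $\beta$, and satisfies*
$$\sum_{j,l}\max_{w\in\mathcal W_{jl}}|\chi^\intercal w|\le C\,\Gamma(s)\,s^{1/2-1/(2\kappa)}.$$
*Here $\Gamma(s)=1$ if $\kappa_1\ne\kappa_2$, and $\Gamma(s)=(\log s)^{3/2}$ otherwise.*

*Proof.* Suppose $\kappa_1>\kappa_2$, and put $\bar\kappa=(\kappa_1+\kappa_2)/2$. For $A'$ to be chosen, define
$$2^T=s/A',\qquad e_{jl}=\kappa j+\bar\kappa l-T,\qquad c_{jl}=4\sqrt{2\ln2\cdot\max\{e_{jl},0\}}.$$
Then
$$\sum_{j,l}|\mathcal W_{jl}|\exp(-c_{jl}^2/16)\le A2^T\sum_l2^{-(\bar\kappa-\kappa_2)l}\sum_j2^{-|e_{jl}|}.\tag{5}$$
The inner sum is bounded uniformly in $l$ and $T$, and the outer sum is geometric. Thus (5) is at most $s/32$ for a suitable constant $A'$.

For $s\ge32$, apply Fact A.5 with threshold $c_{jl}$ on $\mathcal W_{jl}$ and threshold $0$ on $\beta$. The sum to be bounded is at most
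$$A\sqrt s\;2^{-T/(2\kappa)}\sum_l2^{-(1-\bar\kappa/\kappa)l/2}\sum_jc_{jl}\,2^{-e_{jl}/(2\kappa)}.\tag{6}$$
Only terms with $e_{jl}>0$ contribute. The inner sum is again uniformly bounded and the outer sum is geometric, which proves the claim.

The case $\kappa_2>\kappa_1$ is symmetric, since the bound on $l$ was not used. If $\kappa_1=\kappa_2$, the outer sums in (5) and (6) have $O(\log s)$ bounded terms. Taking $A'$ of order $\log s$ then loses a factor $(\log s)^{1+1/(2\kappa)}\le(\log s)^{3/2}$. □

Given scenarios $u_1,\dots,u_s$, call $f:\mathcal X\to\mathbb R^s$ *adapted* if it is continuous and each $f_i$ is affine on the intersection of $\mathcal X$ with every cell of $\mathcal G(u_i)$.

**Lemma 5.2.** *Let $f$ be adapted. Suppose that at most $r$ of its components are not identically zero, and that each is bounded in absolute value by $\omega$. Then there are sets $\mathcal W_l$, $0\le l\le\log_2(ks)+1$, such that*
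$$|\mathcal W_l|\le C2^{ql},\qquad\|w\|\le\omega\sqrt{2kr}\,2^{-l/2}\quad(w\in\mathcal W_l),\qquad f(\mathcal X)\subseteq\sum_l\operatorname{conv}\mathcal W_l,$$
*where $C$ depends only on $\mathcal X$.*

*Proof.* The case $q=0$ is trivial. Otherwise apply Fact A.4 in $\operatorname{aff}\mathcal X$ to the hyperplanes belonging to the nonzero components. For a simplex $\Delta$, let $I(\Delta)$ be the set of those components having a hyperplane that meets $\operatorname{int}\Delta$. This set is empty at level $\lfloor\log_2(ks)\rfloor+1$.

For $\Delta$ at level $l$ with parent $\Delta'$, let $f^\Delta$ keep the components of $f$ in $I(\Delta')\setminus I(\Delta)$ and set the others to zero. At level $0$, read $I(\Delta')$ as the set of all nonzero components. Thus $f^\Delta$ has at most $kr2^{1-l}$ nonzero components.

If $\operatorname{int}\Delta$ meets $\mathcal X$, then $f^\Delta$ is affine on the polytope $\Delta\cap\mathcal X$, which has a bounded number of vertices. Let $\mathcal W_l$ collect the values of $f^\Delta$ at these vertices, over all such $\Delta$ at level $l$.

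If $x$ lies on no simplex boundary, then $f(x)=\sum_lf^{\Delta_l}(x)$ along the chain of simplices containing $x$. Continuity extends the inclusion to all $x$. □

**Theorem 5.3.** *Under Assumptions 1 and 2, let $\kappa=\max\{p-2,q\}\ge1$. For every $\mu$ and $n\ge2$, there is a distribution $\nu$ on at most $n$ points of the support of $\mu$ with*
$$\operatorname{err}(\mu,\nu)\le C\,\Gamma(n)\,n^{-1/2-1/(2\kappa)}.$$
*Here $C$ depends only on $p$, $q_2$, and $\mathcal X$, and $\Gamma(n)$ equals $1$ if $q\ne p-2$ and $(\log n)^{3/2}$ otherwise.*

*Proof.* We first show that, for large $N$, a distribution $\nu$ with $N$ atoms can be reweighted to a distribution $\nu'$ with at most $7N/8$ atoms such that
$$\operatorname{err}(\nu,\nu')\le C\,\Gamma(N)\,N^{-1/2-1/(2\kappa)}.\tag{7}$$

*Step 1: the functions to be balanced.* Let $u_1,\dots,u_s$ be the $s=\lceil N/2\rceil$ lightest atoms, with probabilities $\alpha_i$. Then $\beta_i:=N\alpha_i/2\le1$.

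Let $\Lambda=\{\lambda\in\mathcal A:\lambda\geqq\delta\mathbf 1\}$. Choose $0<\delta<1/p$ so small that $\Lambda$ realizes every sign pattern of a positive weight with respect to the families $\mathcal H(u)$ of all $N$ atoms. By Lemma 3.1 and Fact A.1, for every distribution $\nu'$ on these atoms and every $x$,
$$\mathcal K^{\nu'}(x)_{\rm N}=\mathcal K^{\nu'}(x)[\Lambda].\tag{8}$$

Consider two families of adapted functions:

- (i) $x\mapsto(\beta_i\rho_{\mathcal V(x,u_i)}(\lambda))_{i\le s}$, for $\lambda\in\Lambda$;
- (ii) $x\mapsto(\beta_iv_m(x,u_i,\lambda))_{i\le s}$, for $m=1,\dots,p$ and $\lambda$ in a cell of $\bigcup_{i\le s}\mathcal H(u_i)$ whose closure meets $\operatorname{bd}\Lambda$.

*Step 2: decomposition in the weight.* Put $\kappa_1=\max\{p-2,(p-1)/2\}$. We write each function in (i) and (ii) as a sum of adapted functions, called *links*, with at most one link from each level $j\ge0$. Level $j$ will contain at most $C2^{\kappa_1j}$ links, each satisfying $r\omega^2\le Cs2^{-j}$ in the notation of Lemma 5.2. Write $f_\lambda$ for the function belonging to $\lambda$.

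For (i), let $\lambda^j$ be a point nearest to $\lambda$ in a fixed maximal $2^{-j/2}$-separated subset of $\Lambda$. The links are $f_{\lambda^0}$ and the differences $f_{\lambda^j}-f_{\lambda^{j-1}}$. There are $O(2^{j(p-1)/2})$ of them at level $j$. By Assumption 2, their components are bounded by $3\cdot2^{-j/2}$.

For (ii), choose $\delta'>0$ so small that each relevant cell meets one of the $2p$ flats $\{\lambda\in\mathcal A:\lambda_i=\delta\pm\delta'\}$. We may also choose it so that no flat lies in a hyperplane of the arrangement. The flats have dimension $p-2$. If $p=2$, they are points, and level $0$ suffices.

If $p\ge3$, apply Fact A.4 in each flat, and pick a generic point $\lambda(\Delta)$ in the interior of each simplex. Represent a relevant cell by a point of a flat lying on no simplex boundary, and let $\Delta_0\supseteq\Delta_1\supseteq\cdots$ be the simplices containing that point. Since $\operatorname{int}\Delta_j$ eventually meets no hyperplane, the function of the cell is
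$$f_{\lambda(\Delta_0)}+\sum_{j\ge1}\big(f_{\lambda(\Delta_j)}-f_{\lambda(\Delta_{j-1})}\big).$$
By Lemma 3.1, component $i$ of the $j$th difference vanishes *for every* $x$ unless a member of $\mathcal H(u_i)$ meets $\operatorname{int}\Delta_{j-1}$. So at most $ks2^{1-j}$ components are nonzero, and each is bounded by 2. There are $O(2^{j(p-2)})$ such links.

*Step 3: decomposition in the decision.* Apply Lemma 5.2 to each link of level $j$, and let $\mathcal W_{jl}$ be the union of the resulting sets $\mathcal W_l$. These sets satisfy the hypotheses of Lemma 5.1 with $\kappa_2=q$. Moreover, $\max\{\kappa_1,q\}=\kappa$, and $\kappa_1=q$ exactly when $q=p-2$. We obtain a partial coloring $\chi$ with $\chi^\intercal\beta=0$ and
$$|\chi^\intercal f(x)|\le C\,\Gamma(s)\,s^{1/2-1/(2\kappa)}\tag{9}$$
for all $x\in\mathcal X$ and all $f$ in (i) and (ii).

*Step 4: reweighting.* After changing the sign of $\chi$ if necessary, at least $s/4$ of its entries equal $-1$. Replace each $\alpha_i$ by $\alpha_i(1+\chi_i)$. This gives a probability distribution $\nu'$ with at most $7N/8$ atoms.

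By (9) for family (i), $|\rho_{\mathcal K^\nu(x)}-\rho_{\mathcal K^{\nu'}(x)}|$ is bounded on $\Lambda$ by the right side of (7). Now let $\lambda\in\operatorname{bd}\Lambda$, and let $w$ be a generic unit vector. For small $t>0$, the weight $\lambda+tw$ lies in a cell from (ii), and
$$\rho_{\mathcal V(x,u_i)[\lambda]}(w)=w^\intercal v(x,u_i,\lambda+tw).$$
By (2), (9), and continuity in $w$, a bound of the same order holds for $\mathbb H(\mathcal K^\nu(x)[\lambda],\mathcal K^{\nu'}(x)[\lambda])$. Lemma 3.2 and (8) give (7).

Finally, Theorem 4.1 provides a finitely supported distribution within $1/n$ of $\mu$. Apply (7) until at most $n$ atoms remain. The support sizes decrease geometrically, so the errors sum to the stated bound. Bounded values of $n$ are covered by $\operatorname{err}\le2$. □

### 5.2 Lower bound

Let $\mathcal U=\{1,\dots,L\}^\kappa$ and $N=L^\kappa$. For $u\in\mathcal U$, $\theta=(\theta_2,\dots,\theta_\kappa)$, and $w\in\mathbb R^{\mathcal U}$, put
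$$\ell_u(\theta):=\frac1L\Big(u_1+\sum_{j\ge2}u_j\theta_j\Big),\qquad S_w(t,\theta):=\sum_{u\in\mathcal U}w_u\mathbb 1[\ell_u(\theta)<t].$$
The function $S_w$ is constant on the cells of the hyperplanes $t=\ell_u(\theta)$. The next lemma is a version of the bound of Alexander [1990], proved by the Fourier method of Beck and Chen [1987].

**Lemma 5.4.** *Some generic point of $\mathcal B:=(0,\kappa+1)\times(0,1)^{\kappa-1}$ satisfies $|S_w|\ge c\|w\|/\sqrt L$, where $c>0$ depends only on $\kappa$.*

*Proof.* Let $M$ be the largest generic value of $|S_w|$ on $\mathcal B$. For $\theta\in(0,1)^{\kappa-1}$ we have $0<\ell_u(\theta)\le\kappa$. Hence
$$U(r,\theta):=S_w(r/L,\theta)-S_w((r-\tfrac14)/L,\theta)$$
vanishes for $r\notin[0,\kappa L+1]$, and $|U|\le2M$ almost everywhere.

Let $\hat w(\zeta)=\sum_uw_ue^{-2\pi i\zeta^\intercal u}$. The Fourier transform of $U(\cdot,\theta)$ at $\tau$ has modulus $|\hat w(\tau,\tau\theta)|\cdot|\sin(\pi\tau/4)/(\pi\tau)|$. The second factor is at least $1/(2\pi)$ for $\tau\in[1,2]$.

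On $[1,2]\times(0,1)^{\kappa-1}$, the map $(\tau,\theta)\mapsto(\tau,\tau\theta)$ has Jacobian at most $2^{\kappa-1}$. Its image contains a unit cube, over which $|\hat w|^2$ integrates to $\|w\|^2$. Plancherel's theorem gives
$$4M^2(\kappa L+1)\ge\iint U^2\,dr\,d\theta\ge(2\pi)^{-2}2^{1-\kappa}\|w\|^2.\qquad\square$$

**Theorem 5.5.** *Let $p\ge2$, $q\ge0$, $\kappa=\max\{p-2,q\}\ge1$, and $n\ge1$. There are a model satisfying Assumptions 1 and 2, with $\mathcal X=[0,1]^q$, $q_2=6$, and finite $\Xi$, and a distribution $\mu$ such that every distribution $\nu$ on at most $n$ points of $\Xi$ has*
$$\operatorname{err}(\mu,\nu)\ge c\,n^{-1/2-1/(2\kappa)},$$
*where $c>0$ depends only on $\kappa$.*

*Proof.* Take $\Xi=\mathcal U$. In both cases below, the images are bounded in terms of $\kappa$, so rescaling secures Assumption 2.

*Case $\kappa=q$.* Write $t=(\kappa+1)x_1$ and $\theta=(x_2,\dots,x_\kappa)$. Scenario $u$ has objectives $(y_1,0,\dots,0,y_2)$ and constraints
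$$|t-\ell_u(\theta)-\eta y_2|\le y_1\le\kappa+1,\qquad0\le y_2\le1.$$
Whenever $|t-\ell_u(\theta)|>\eta$, minimizing $y_1$ forces $y_2=\mathbb 1[\ell_u(\theta)<t]$. Choose $\eta>0$ so small that each cell meeting $\mathcal B$ contains a point of $\mathcal B$ where this holds for all $u$. At such points, Lemma 3.3 gives $\operatorname{nad}\mathcal K^\nu(x)=S_\nu(t,\theta)$.

Let $L$ be least with $N\ge2n$, and let $\mu$ be uniform. If $\nu$ has at most $n$ atoms, then $\|\nu-\mu\|^2\ge(N-n)/N^2\ge1/(2N)$. Lemma 5.4 and (1) give $\operatorname{err}(\mu,\nu)\ge c/\sqrt{NL}$, as required.

*Case $\kappa=p-2$.* Here $x$ plays no role. Apply Fact A.4 to the $N$ hyperplanes $t=\ell_u(\theta)$, and telescope the vectors $(\mathbb 1[\ell_u(\theta)<t])_u$ as in Step 2 above. For large $N$, Lemma 5.1 with $(\kappa_1,\kappa_2)=(\kappa,0)$ gives $\chi$ with $\|\chi\|_1\ge N/2$ and $|S_\chi|\le C\sqrt{N/L}$ at all generic points.

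Set $\mu_u=|\chi_u|/\|\chi\|_1$, and choose $\epsilon_u\in\{-1,1\}$ with $\chi_u=\epsilon_u|\chi_u|$. Write $\epsilon\nu$ for the componentwise product. Then $|S_{\epsilon\mu}|\le C/\sqrt{NL}$ at generic points.

Let $(m_0,m_1,m_2)=(1,-2,1)$. Scenario $u$ has variables $y\in[0,1]^3$ and objective vector
$$\sum_{r=0}^2y_r\Big(-1,\ \frac{u_2}L,\dots,\frac{u_\kappa}L,\ \frac{u_1}L+r(\kappa+1),\ \epsilon_um_r\Big).$$
A generic weight $(t,\theta,1)>0$ on the first $p-1$ objectives forces $y_r=\mathbb 1[\ell_u(\theta)<t-r(\kappa+1)]$. By Lemma 3.3, for every $\nu$,
$$\operatorname{nad}\mathcal K^\nu=\max_{(t,\theta)>0\text{ generic}}\ \sum_{r=0}^2m_rS_{\epsilon\nu}\big(t-r(\kappa+1),\theta\big).\tag{10}$$
In particular, $\operatorname{nad}\mathcal K^\mu\le C/\sqrt{NL}$.

If $\nu$ has at most $n$ atoms, then $\|\epsilon\nu\|\ge n^{-1/2}$. Lemma 5.4 gives a generic $(t,\theta)\in\mathcal B$ at which $S:=S_{\epsilon\nu}(t,\theta)$ satisfies $|S|\ge c/\sqrt{nL}$. Let $T=\sum_u\epsilon_u\nu_u$. At $t$, $t+(\kappa+1)$, and $t+2(\kappa+1)$, the sum in (10) equals $S$, $T-2S$, and $S-T$, respectively. These three numbers add to zero, so one of them is at least $|S|/2$. Consequently,
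$$\operatorname{nad}\mathcal K^\nu-\operatorname{nad}\mathcal K^\mu\ge L^{-1/2}\big(c\,n^{-1/2}-CN^{-1/2}\big).$$
Let $L$ be least such that $N$ exceeds a sufficiently large constant multiple of $n$, and apply (1). □

## 6 Approximation of the global Pareto set

So far, every expected nondominated set could be approximated at a polynomial rate. Optimizing over the first stage changes this. We first show that two objectives always admit accurate discretizations, using a scenario-wise certificate for a weighted-sum optimal value.

**Lemma 6.1.** *Let $x^1,\dots,x^M$ be the vertices of $\mathcal X$, and let $\lambda\in\mathbb R^p$. There are a $\mu$-integrable map $g:\Xi\to\mathbb R^M$ and a set of full $\mu$-measure such that every finitely supported $\nu$ on that set with $\mathrm E_\nu g=\mathrm E_\mu g$ satisfies $\rho_{\phi^\nu(\mathcal X)}(\lambda)\ge\rho_{\phi^\mu(\mathcal X)}(\lambda)$.*

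*Proof.* Let $v^*=\rho_{\phi^\mu(\mathcal X)}(\lambda)$. For a probability vector $\beta\in\mathbb R^M$ and $x=\sum_j\beta_jx^j$, put $F(\beta,u)=\lambda^\intercal\mathsf Cx+\rho_{\mathcal V(x,u)}(\lambda)$. This function is continuous and convex in $\beta$, and $|F|\le B$ for some constant $B$. Define the closed convex set
$$\mathcal S(u)=\{g\in\mathbb R^M:\beta^\intercal g\le F(\beta,u)\text{ for all probability vectors }\beta\}.$$
It suffices to find an integrable selection $g$ of $\mathcal S$ with $\mathrm E_\mu g\geqq v^*\mathbf 1$.

The set $\mathcal I$ of means of integrable selections is convex, closed under decreasing coordinates, and bounded above by $B\mathbf 1$. Suppose $v^*\mathbf 1\notin\operatorname{cl}\mathcal I$. Then some probability vector $\beta$ satisfies $\sup_{y\in\mathcal I}\beta^\intercal y<v^*$, and by the upper bound we may perturb it so that $\beta>0$. A supporting affine function of $F(\cdot,u)$ at $\beta$ gives a measurable selection with $\beta^\intercal g(u)=F(\beta,u)$. It is bounded, since $g\leqq B\mathbf 1$ and $\beta>0$. Then $\beta^\intercal\mathrm E_\mu g\ge v^*$, a contradiction.

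Hence there are selections $g_i$ with $\mathrm E_\mu g_i\to v^*\mathbf 1$. They are bounded above, and therefore bounded in $L^1$. By Fact A.6, the Cesàro means of a subsequence converge almost surely to an integrable selection $g$. Fatou's lemma gives $\mathrm E_\mu g\geqq v^*\mathbf 1$. □

**Theorem 6.2.** *Under Assumptions 1 and 2, let $p=2$. For every $\mu$ and $\varepsilon>0$, some finitely supported distribution $\nu$ on $\Xi$ has $\mathbb H(\mathcal Z_{\rm P}^\mu,\mathcal Z^\nu_{\rm P})\le\varepsilon$.*

*Proof.* The set $\mathcal Z_{\rm P}^\mu$ is a point or a compact decreasing convex arc. In the second case, choose points $z^0,\dots,z^r$, $r\ge2$, along the arc from its left end to its right end, with consecutive distances at most $\varepsilon$. Choose supporting weights $\lambda^0=(1,0)$, $\lambda^r=(0,1)$, and $\lambda^j>0$ for $0<j<r$. Write each $z^j$ as $\mathsf Cx+\mathrm E_\mu\zeta^j$, for some decision $x$ and selection $\zeta^j$ of $\mathcal V(x,\cdot)$.

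By Fact A.6, some finitely supported $\nu$ matches the means of all the $\zeta^j$ and of the maps from Lemma 6.1 for all the $\lambda^j$. Then $z^j$ belongs to $\phi^\nu(\mathcal X)$ and minimizes $\lambda^j$ over it. In particular, $z^j\in\mathcal Z_{\rm P}^\nu$ for $0<j<r$. So every point of $\mathcal Z^\mu_{\rm P}$ lies within $\varepsilon$ of $\mathcal Z^\nu_{\rm P}$.

Conversely, let $z\in\mathcal Z_{\rm P}^\nu$. Then $z_1\ge z_1^0$ and $z_2\ge z_2^r$. Since $z^r$ does not dominate $z$, we have $z^j_1\le z_1\le z_1^{j+1}$ for some $j$. Since $z^j$ does not dominate $z$, we have $z_2\le z_2^j$. Also $z_2\ge z_2^{j+1}$, because either $j+1=r$ or $z^{j+1}$ is nondominated. Thus $\|z-z^j\|\le\varepsilon$.

If $\mathcal Z^\mu_{\rm P}$ is a point, the same construction with the two coordinate weights gives $\mathcal Z^\nu_{\rm P}=\mathcal Z^\mu_{\rm P}$. □

**Theorem 6.3.** *For each $p\ge3$ there is a model satisfying Assumptions 1 and 2, with $\mathcal X=\Xi=[0,1]$, deterministic constraints, and costs affine in $\xi$, such that the following hold.*

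1. *Under the uniform distribution $\mu$, only $x=0$ is efficient.*
2. *Under every other distribution $\nu$ on $[0,1]$, every decision is efficient and $\mathbb H(\mathcal Z^\mu_{\rm P},\mathcal Z^\nu_{\rm P})\ge1$.*

*Proof.* Use the model of Subsection 1.1, with objectives $(-\text{quantity},\ \text{expenditure},\ x)$. The third objective is a first-stage cost. For $p>3$, append zero objectives. Dividing the first two objectives by 14 secures Assumption 2 and affects neither claim, so we argue without rescaling.

Write $r_+=\max\{r,0\}$. Under the weight $(\theta,1,\tau)$, a tranche with price $b$ contributes $-(\theta-b)_+$ per unit of capacity. Put
$$G_\nu(\theta)=\mathrm E_\nu\Big[2(\theta-\xi)_+-\big(\theta-\tfrac\xi2\big)_+-\big(\theta-\tfrac{1+\xi}2\big)_+\Big].$$
From the table, the weighted-sum value of decision $x$ is affine in $x$, with slope
$$\tau+G_\nu(\theta)-2G_\nu(\theta-1).\tag{11}$$

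The function $G_\nu$ vanishes for $\theta\le0$ and is constant for $\theta\ge1$. By taking second derivatives, we see that $G_\nu\equiv0$ exactly when $\xi$ has the same law as $(\xi+B)/2$, where $B$ is an independent fair bit. Iterating this identity shows that it holds exactly for the uniform law.

Under $\mu$, therefore, the first two objectives have the same weighted-sum values for every $x$, and hence the same upper image. Every outcome of a decision $x>0$ is then dominated by an outcome of $x=0$. This proves Part 1 and shows that $z_3=0$ on $\mathcal Z^\mu_{\rm P}$.

Let $\nu\ne\mu$, and suppose $G_\nu(\theta)\ge2G_\nu(\theta-1)$ for all $\theta>0$. For $\theta\in(0,1]$, this gives
$$0\le2G_\nu(\theta)\le G_\nu(\theta+1)=G_\nu(1).$$
Taking $\theta=1$ yields $G_\nu(1)=0$. Thus $G_\nu\equiv0$, a contradiction.

So $\tau:=2G_\nu(\theta-1)-G_\nu(\theta)$ is positive for some $\theta>0$. For this strictly positive weight, the slope (11) is zero, and every $x$ has a globally Pareto optimal outcome. The outcome belonging to $x=1$ has $z_3=1$. □

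## 7 Concluding remarks

The nondominance-equivalent reformulations of Gupta and Hunter [2024] are exact, but approximating their convex images is easier than approximating the sets shown to the decision-maker. For expected nondominated sets, sampling pays for the number of recourse variables, and optimal selection is governed by $\max\{p-2,q\}$. For the global Pareto set with three or more objectives, the general probability space in their formulation cannot always be replaced by a finite one, even approximately.

These results have limits. The instances in Theorem 4.4 have coefficients of widely varying magnitude, so better bounds may hold for well-conditioned recourse. Theorem 6.3 relies on an exact tie and concerns only replacement of the distribution, not methods that also modify the dominance relation. We have not determined the correct logarithmic factor in Theorem 5.3 when $q=p-2$.

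## A Preliminary results

**Fact A.1** [Arrow et al., 1953, Isermann, 1974]. For compact convex $\mathcal K$, the set $\bigcup_{\lambda>0}\mathcal K[\lambda]$ is a dense subset of $\mathcal K_{\rm N}$. For a polytope it equals $\mathcal K_{\rm N}$. In that case, by perturbing the weight, each nondominated vertex is the unique minimizer for an open set of positive weights.

**Fact A.2** [Warren, 1968; see Goldberg and Jerrum, 1995]. Any $M\ge r$ polynomials of degree at most two in $r$ real variables realize at most $(16eM/r)^r$ sign vectors in $\{-,0,+\}^M$.

**Fact A.3** [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1]. Consider functions bounded by 1 that are jointly Borel in the sample point and a parameter from a Euclidean Borel set. If their subgraphs have VC dimension at most $V\ge1$, then $\mathrm E\sup_f|\mathrm E_{\mu_n}f-\mathrm E_\mu f|\le C\sqrt{V/n}$ for an absolute constant $C$.

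**Fact A.4** [Chazelle, 1993]. Given a list of $M$ hyperplanes in $\mathbb R^d$, there are nested subdivisions $\mathcal C_0=\{\mathbb R^d\},\mathcal C_1,\dots$ of $\mathbb R^d$ into possibly unbounded simplices such that $|\mathcal C_j|\le C_d2^{dj}$ and the interior of each member of $\mathcal C_j$ meets at most $M2^{-j}$ of the hyperplanes. The original construction uses a larger constant ratio between levels; repeating levels gives this form.

**Fact A.5** [Lovett and Meka, 2015]. Let $w_i\in\mathbb R^s$ and $c_i\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le s/16$. Then some $\chi\in[-1,1]^s$ has at least $s/2$ entries equal to $\pm1$ and satisfies $|\chi^\intercal w_i|\le c_i\|w_i\|$ for all $i$. The original statement has finitely many vectors and entries arbitrarily close to $\pm1$; this countable version follows by compactness.

**Fact A.6** [Komlós, 1967, Richter, 1957]. A bounded sequence in $L^1(\mu)$ has a subsequence whose Cesàro means converge almost surely to an integrable function, and the same holds for vector-valued functions. The mean of an integrable map into $\mathbb R^M$ is reproduced by a distribution on at most $M+1$ points of any given set of full measure.
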